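\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\wh}{\widehat w}
\newcommand{\werm}{\widehat w^{\mathrm{ERM}}}
\newcommand{\Lh}{\widehat L}
\newcommand{\xib}{\overline{\xi}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{A Markov Chain Approach to Reproducing the Empirical Risk Minimizer in One Pass
(for Every Lipschitz Convex Loss)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work shows that one pass over the data, with at most two subgradient
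evaluations per sample, reproduces the empirical risk minimizer of any
Lipschitz convex loss up to an explicit remainder. The finite sample bound
has a sharp leading term, and it assumes no smoothness, no curvature and no
correct model. If the risk grows polynomially away from its minimizer, the
remainder is uniformly of lower order than the statistical rate. No method
with one evaluation per sample has this property. The proof analyzes a
Markov chain whose states are mixtures of tangent planes.
\end{abstract}

\section{Introduction}

Averaged stochastic gradient descent (SGD) sees each sample once, yet its
limiting risk is that of the empirical risk minimizer
(ERM)~\cite{Ruppert,PJ}. For least squares, Jain et al.~\cite{Jain} prove a
finite sample version that tracks the constant and allows mis-specification.
There are also finite sample comparisons for smooth, strongly convex
problems~\cite{FGKS,ROOT,JP,CDF}, and asymptotic ones for constrained and
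nonsmooth problems~\cite{DR,DDJ}. These comparisons rest on a nondegenerate
quadratic approximation of the risk, at least along a smooth active manifold.
Ordinary problems fall outside this theory. Examples are a median at a point
where the density jumps or vanishes~\cite{Knight}, and a sign-constrained
coefficient whose true value is zero~\cite{Geyer}. Beyond the quadratic
case, the closest one-pass results give rates that adapt to a growth
exponent~\cite{JN}, to a Bernstein condition~\cite{KGE} or, in one dimension,
to a local modulus of continuity~\cite{ZCDL}. They do not recover the
constant or the limit law of the ERM.

This work dispenses with the quadratic approximation. The plan of the proof
comes from~\cite{Jain}: isolate the noise at the optimum, bound the long run
error of a Markov chain crudely, and substitute that bound back to get a
sharp one. The algorithm combines the control variate of streaming
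SVRG~\cite{JZ,FGKS} with the center of gravity method~\cite{Levin} and
accuracy certificates~\cite{NOR}. Splitting a convex loss into a linear part
and a nonnegative remainder is an established way to study the
ERM~\cite{HP,CLY}. The new ingredients are the use of a certificate, in
place of a point, as the anchor of the control variate, and a cutting plane
rule whose certificates have evenly spread weights.

{\bf Stochastic convex optimization.}
Let $\cK\subset\R^d$ be compact and convex with nonempty interior. Samples
$z$ arrive i.i.d., and the risk is:
\[
L(w):=\E[\ell(w,z)]\,.
\]
Fix any minimizer $w^*$ of $L$ over $\cK$. The loss is accessed only through
a subgradient $g(w,z)\in\partial\ell(w,z)$ of the current sample. For a set
of $k$ samples, $\Lh_k$ denotes the average loss and $\werm_k$ any minimizer
of $\Lh_k$ over $\cK$.

{\bf Notation.}
Let $\|\cdot\|$ be any norm, $\|\cdot\|_*$ its dual, and $D$ the diameter of
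$\cK$. Write $x_+:=\max(x,0)$. Maxima and minima over points range over
$\cK$. All losses and selections are taken to be measurable.

{\bf Assumptions.}
Each $\ell(\cdot,z)$ is convex and $G$-Lipschitz on a fixed open convex set
containing $\cK$, and $L$ is finite. A number $B\geq GD$ is known. The
algorithm uses nothing else about the norm, so the bounds hold for every norm
with $GD\leq B$.

{\bf The statistical benchmark.}
Subdifferentials commute with expectation, that is,
$\partial L(w^*)=\E[\partial\ell(w^*,z)]$~\cite{Bertsekas}. So there is a
selection $g^*(z)\in\partial\ell(w^*,z)$ with $\E[g^*]\cdot(w-w^*)\geq0$ on
$\cK$. The noise at the optimum is:
\[
\xi(z):=g^*(z)-\E[g^*]\,,
\]
and $\xib_k$ denotes its average over $k$ samples. Let $w[y]$ minimize the
tilted risk $L(w)+y\cdot w$, and define:
\[
\cV_k(t):=\E\big[L(w[t\,\xib_k])\big]-L(w^*)\,.
\]
For an unconstrained quadratic with Hessian $H$, this is exactly
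$t^2\sigma^2_{\mathrm{MLE}}/k$, where
\[
\sigma^2_{\mathrm{MLE}}:=\tfrac12\Tr\big(H^{-1}\E[\xi\xi^\top]\big)
\]
is the optimal constant of~\cite{Jain}. Theorem~\ref{thm:main} shows that
$\cV_k$, near $t=1$, describes the risk of the ERM in general.

{\bf The algorithm.}
Choose integers $J,b\geq1$ and a tolerance $0<\varepsilon\leq1/n$, where $n$
is the length of the stream. Set:
\[
\tau:=\varepsilon B\,,\qquad \Lambda:=\log(96/\varepsilon)\,,\qquad
T:=\lceil16(d+1)\Lambda\rceil\,,\qquad m:=Tb\,.
\]
The state is an \emph{anchor}, which is a probability measure $\nu$ on $\cK$
with at most $T$ atoms. A \emph{phase} with block length $M\geq m$ updates
it as follows. Each sample $z$ read in the phase is paired with a fresh
independent draw $a\sim\nu$.
\begin{enumerate}
\item Read a block of $M$ samples, and let $\overline g$ be the average of
$g(a,z)$.
\item For $j=1,\dots,T$, choose $w_j$ by the rule below, read $b$ new
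samples, and set:
\[
\widehat h_j:=\overline g+\frac1b\sum_{(a,z)}\big(g(w_j,z)-g(a,z)\big)\,.
\]
\item Find a probability vector $\lambda$ such that:
\begin{equation}\label{eq:cert}
\max_j\lambda_j\leq\frac{16}{T}\,,\qquad
\max_v\,\sum_{j=1}^T\lambda_j\,\widehat h_j\cdot(w_j-v)\leq\tau\,.
\end{equation}
The new anchor puts mass $\lambda_j$ on $w_j$.
\end{enumerate}
The rule for $w_j$ works on the truncated cone
$\cC:=\{(t,tv):0\leq t\leq1/\tau,\ v\in\cK\}$. Define:
\[
y_j(t,u):=\widehat h_j\cdot(u-tw_j)\,,\qquad
\Phi_j:=\sum_{i\leq j}(1+y_i)_+\,.
\]
Consider the density on $\cC$ proportional to $\exp(-\Phi_{j-1})$. Take any
point $(\overline t,\overline u)$ such that every closed halfspace containing
it has mass at least $1/4$. The density is log-concave, so its mean
qualifies, with $1/e$ in place of $1/4$~\cite{LV07}. Any such point is
interior to $\cC$. Set $w_j:=\overline u/\overline t\in\cK$.

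Starting from any point mass $\nu_0$, run $J-1$ phases with $M=m$ and a last
phase with $M=N\geq m$. The anchors $\nu_0,\dots,\nu_J$ form a Markov chain,
and the output $\wh$ is the mean of $\nu_J$.

The method reads $n=N+(2J-1)m$ samples and evaluates $n+Jm$ subgradients. It
carries $O(dT)$ numbers and performs $O(d)$ arithmetic operations per sample.
The $JT$ choices of $w_j$ and the $J$ choices of $\lambda$ read no data. They
are standard log-concave sampling and convex programming tasks, of cost
polynomial in $d$ and $\Lambda$ when $\cK$ is well rounded and has a
separation oracle~\cite{LV06}. The analysis assumes that these choices meet
their specifications.

\section{Statistical Risk Bounds}

Define:
\begin{align*}
\Psi(y)&:=\max_w\big\{2|y\cdot(w-w^*)|-(L(w)-L(w^*))\big\}\,,\qquad
\cR_k:=\E[\Psi(\xib_k)]\,,\\
\omega(s)&:=\max_w\big\{s\|w-w^*\|-(L(w)-L(w^*))\big\}\,.
\end{align*}
Here $\cR_k$ is an offset complexity, in the spirit of~\cite{LRS}, of the
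linear noise alone. The modulus $\omega(s)$ measures the effect of a gradient
error of size $s$.

\begin{theorem}\label{thm:main}
For any $\theta\in(0,1/50]$, define:
\[
\cE:=\theta\,\cR_m+\theta\,\omega\!\left(\frac{16\,G\Lambda T}{\theta^2m}\right)
+B\big((16\theta)^J+\varepsilon\big)\,.
\]
Let $\Lh_N$ be the empirical risk of the last block. Then:
\begin{equation}\label{eq:emp}
\E\big[\Lh_N(\wh)-\min\Lh_N\big]\leq200\,\cE\,.
\end{equation}
Moreover, for every $\delta\in(0,1)$, both $w=\wh$ and $w=\werm_N$ satisfy:
\begin{equation}\label{eq:risk}
\cV_N(1-\delta)-\frac{200\,\cE}{\delta}\ \leq\ \E[L(w)]-L(w^*)\ \leq\
\cV_N(1+\delta)+\frac{200\,\cE}{\delta}\,.
\end{equation}
\end{theorem}

The algorithm does not depend on $\theta$ or $\delta$. The first term of
$\cE$ is a small multiple of the statistical error of the early phases. The
second is the effect of a gradient error of order $d/(\theta^2m)$, up to
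logarithms, whereas sampling errors have order $m^{-1/2}$. The third is the
bias, which contracts geometrically without a condition number.

For a bound up to constants, take $\theta=1/50$, $\delta=1/2$,
$\varepsilon=n^{-2}$, $J=\lceil2\log n\rceil$ and $m\asymp n/\log n$. Since
$\cV_N(3/2)\leq3\cR_m$ (see Section~\ref{sec:complete}), there is a universal
$C$ such that, for $n\geq Cd\log^2n$,
\begin{equation}\label{eq:rate}
\E[L(\wh)]-L(w^*)\leq C\left(\cR_m+\omega\!\left(\frac{CGd\log^3n}{n}\right)
+\frac{B}{n^2}\right).
\end{equation}
The middle term is at most of order $GDd/n$, up to logarithms, a term that
the ERM itself can incur~\cite{Feldman,CLY}. As an example, take
$\ell(w,z)=(u\cdot w)^4+\|w-(u\cdot w)u\|_2+z\cdot w$ on the unit ball, with
an unknown unit vector $u$ and $z$ uniform on $\{\pm1\}^d$. For $n\geq d^3$,
Equation~\ref{eq:rate} gives $n^{-2/3}$ up to logarithms. The bounds based on
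the growth or Bernstein exponent~\cite{JN,KGE} give $(d/n)^{2/3}$.

For sharp statements, use the following \emph{default parameters}:
\[
\varepsilon=n^{-\log n}\,,\qquad J=\lceil\log n\rceil\,,\qquad
b=\left\lfloor\frac{n}{T\log^3n}\right\rfloor,\qquad N=n-(2J-1)m\,.
\]
Only a vanishing fraction of the samples is then evaluated twice.

\begin{corollary}\label{cor:sharp}
Suppose $L(w)-L(w^*)\geq\mu\|w-w^*\|^p$ on $\cK$, for some unknown $\mu>0$
and $p>1$, and let $q:=p/(p-1)$. Use the default parameters and let
$n\to\infty$.
\begin{enumerate}
\item[(a)] The empirical risk of the whole stream satisfies
$\E[\Lh_n(\wh)-\min\Lh_n]=o(n^{-q/2})$.
\item[(b)] If also $L(u)+L(v)-2L(\frac{u+v}2)\geq\mu\|u-v\|^p$ on $\cK$, then
\[
\E\|\wh-\werm_n\|^p+\E\big|L(\wh)-L(\werm_n)\big|=o(n^{-q/2})\,.
\]
\item[(c)] If $w^*$ is interior and $L$ has a second order expansion at $w^*$
with Hessian $H\succ0$, then
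$n\,(\E[L(\wh)]-L(w^*))\to\sigma^2_{\mathrm{MLE}}$.
\end{enumerate}
Parts (a) and (b) hold uniformly over all problems with the same
$d,G,B,\mu,p$.
\end{corollary}

The order of the excess risk of the ERM over this class is $n^{-q/2}$. In
particular, if the population risk is strongly convex, then
$\sqrt n\,(\wh-\werm_n)\to0$ in $L^2$. The output therefore inherits any
$\sqrt n$ limit law of the ERM, Gaussian or not, with no differentiability or
constraint qualification.

The second evaluation cannot be dropped. Call a method
\emph{single-evaluation} if, at each time $t$, it chooses $w_t$ from its past
observations and internal randomness, and then observes only $g(w_t,z_t)$.
This covers SGD with any stepsizes, momentum or averaging, and it places no
limit on memory.

\begin{theorem}\label{thm:lower}
For all large $n$, there are three problems on $\cK=[-1,1]$, with $G=23$ and
$1/2\leq\ell''\leq3/2$, such that every single-evaluation method has
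\[
\E\big[\Lh_n(\wh)-\min\Lh_n\big]\geq10^{-7}/n
\]
on at least one of them.
\end{theorem}

On the same problems, Corollary~\ref{cor:sharp} gives $o(1/n)$. Compared with
SGD for least squares, the costs of this generality are bounded subgradients,
memory of order $d^2\Lambda$, and the data-free computations described above.
The benchmark throughout is the ERM; no claim is made that the ERM is minimax
optimal for every nonregular problem.

\section{Analysis}

The analysis shows that $\wh$ and the ERM both nearly minimize the same
tilted risk. It begins with the weights in Equation~\ref{eq:cert}, then
decomposes the error of one phase, and finally follows the chain of anchors.

Translate so that $w^*=0$ and $L(w^*)=0$. Fix $\theta\leq1/50$, and write
$\omega$ for the value of the modulus that appears in $\cE$. By the
definitions of $\omega$ and $\Psi$, every $w\in\cK$ satisfies:
\begin{equation}\label{eq:absorb}
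\frac{16G\Lambda}{\theta b}\,\|w\|\leq\theta\,(L(w)+\omega)\,,\qquad
|y\cdot w|\leq\tfrac12\,(L(w)+\Psi(y))\,.
\end{equation}
Also, $\cR_k\leq\cR_m$ for $k\geq m$. This holds because $\Psi$ is convex and
$\xib_k$ is the average of the means of its subsamples of size $m$.

\subsection{Existence of the Weights}

\begin{lemma}\label{lem:weights}
Whatever the samples are, some probability vector satisfies
Equation~\ref{eq:cert}.
\end{lemma}

\begin{proof}
Let $Z_j:=\int_{\cC}e^{-\Phi_j}$. The linear function $y_j$ vanishes at the
point $(\overline t,\overline u)$ that defines $w_j$. So the set
$\{y_j\geq0\}$ has mass at least $1/4$, and $\Phi_j\geq\Phi_{j-1}+1$ there.
Hence:
\[
Z_j\leq\Big(1-\tfrac14(1-e^{-1})\Big)Z_{j-1}\leq e^{-1/6}Z_{j-1}\,.
\]
Since $\|\widehat h_j\|_*\leq3G$, one has $0\leq\Phi_T\leq4T/\varepsilon$ on
$\cC$. Fix $x\in\cC$ and let $\beta:=\varepsilon/96=e^{-\Lambda}$. By
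convexity, $\Phi_T\leq\Phi_T(x)+T/24$ on $(1-\beta)x+\beta\cC$, so
\[
\beta^{d+1}e^{-\Phi_T(x)-T/24}\leq Z_T/Z_0\leq e^{-T/6}\,.
\]
This gives $\Phi_T(x)\geq T/8-(d+1)\Lambda\geq T/16$.

Now $\Phi_T(x)=\max_{\alpha\in[0,1]^T}\sum_j\alpha_j(1+y_j(x))$. By the
minimax theorem, a single $\alpha\in[0,1]^T$ satisfies:
\[
\sum_j\alpha_j(1+y_j(x))\geq T/16\qquad\text{for all }x\in\cC\,.
\]
Taking $x=0$ gives $S:=\sum_j\alpha_j\geq T/16$. Taking $x=(1,v)/\tau$ and
using $S\leq T$ gives
\[
\sum_j\alpha_j\,\widehat h_j\cdot(w_j-v)\leq\tau\,(S-T/16)\leq\tfrac{15}{16}\,\tau S\,.
\]
So $\lambda=\alpha/S$ has both properties.
\end{proof}

\subsection{The Bias-Variance Decomposition}

Define the gap between a loss and its tangent plane at $a$:
\[
r_a(w,z):=\ell(w,z)-\ell(a,z)-g(a,z)\cdot(w-a)\geq0\,.
\]
It is $2G$-Lipschitz in $w$. Write $r_a(w)$ for its mean over $z$, and
$r_\nu(w)$ for the mean of $r_a(w)$ over $a\sim\nu$. Define $r_*$ in the same
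way, using the point $0$ and the subgradient $g^*$. Then $r_*(0,z)=0$ and
$r_*(w)=L(w)-\E[g^*]\cdot w\leq L(w)$.

Observe that $r_a(v,z)-r_a(0,z)=\ell(v,z)-\ell(0,z)-g(a,z)\cdot v$.
Subtracting this identity at two points $a,a'$ and using that the gaps are
nonnegative,
\begin{equation}\label{eq:four}
\big|(g(a,z)-g(a',z))\cdot v\big|\leq
r_a(v,z)+r_a(0,z)+r_{a'}(v,z)+r_{a'}(0,z)\,.
\end{equation}
The same holds with $g^*$ and $r_*$ in place of $g(a',\cdot)$ and $r_{a'}$.
This inequality replaces smoothness in the analysis. It suggests measuring
the error of an anchor by:
\[
\chi(\nu):=\max_v\big\{r_\nu(v)-2L(v)\big\}\,,\qquad\text{so that}\quad
0\leq r_\nu(0)\leq\chi(\nu)\leq2B\,.
\]
Distance to $w^*$ would be the wrong measure. For $\ell(w,z)=w^2+zw_+$ with
$z$ a fair bit, the noise $\xi$ is zero, while $g(a,z)$ has variance $1/4$ at
every $a>0$.

\begin{lemma}\label{lem:mgf}
Let $\overline X$ be the mean of $k$ independent copies of $X$, where
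$|X|\leq c$ and $\E|X|\leq Q$. Then:
\[
\E\exp\left(\frac{\theta k}{c}\Big(|\overline X-\E X|-\theta Q\Big)_+\right)\leq3\,.
\]
\end{lemma}

\begin{proof}
Let $s=\pm\theta/c$. Since $e^x\leq1+x+x^2$ for $|x|\leq1$, and
$\E X^2\leq cQ$, one has $\E e^{sX}\leq\exp(s\E X+|s|\theta Q)$. So
$\exp\big(k[s(\overline X-\E X)-|s|\theta Q]\big)$ has mean at most $1$ for
each sign. The exponential in the statement is at most $1$ plus the sum of
these two variables.
\end{proof}

Fix an $\varepsilon D$-net $\cN\subset\cK$ with
$|\cN|\leq(3/\varepsilon)^d\leq e^{d\Lambda}$. Below, Lemma~\ref{lem:mgf} is
applied at a point $v$ with $c=2G\|v\|$; when $v=0$ there is nothing to prove.

\medskip\noindent
{\bf The ERM.}
Given a set of samples with average noise $\xib$, define:
\[
F(w):=L(w)+\xib\cdot w\,,\qquad\Gamma(w):=F(w)-\min F\,.
\]
Since $\min F\leq F(0)=0$, one has $L(w)\leq\Gamma(w)+|\xib\cdot w|$.
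Equation~\ref{eq:absorb} then gives:
\begin{equation}\label{eq:local}
L(w)\leq\Psi(\xib)+2\Gamma(w)\,.
\end{equation}

\begin{lemma}\label{lem:erm}
For a fixed set of $k\geq m$ positions in the stream,
$\E[\Gamma(\werm_k)]\leq24\,\cE$. Also, every random point $w\in\cK$
satisfies:
\[
\E\big[\Lh_k(w)-\min\Lh_k\big]\leq2\,\E[\Gamma(w)]+16\,\cE\,.
\]
\end{lemma}

\begin{proof}
Let $\widehat F:=\Lh_k-\Lh_k(0)$. Then $\widehat F(v)-F(v)$ is the centered
sample mean of $r_*(v,z)$, a variable in $[0,2G\|v\|]$ with mean at most
$L(v)$. Apply Lemma~\ref{lem:mgf} and Markov's inequality. Except with
probability $3e^{d\Lambda-T}\leq\varepsilon$, every $v\in\cN$ satisfies:
\[
|\widehat F(v)-F(v)|\leq\theta L(v)+\frac{2G\|v\|\,T}{\theta k}
\leq2\theta L(v)+\theta\omega\,,
\]
using $k\geq Tb$ and Equation~\ref{eq:absorb}. By Lipschitz continuity, this
extends to $\cK$ at an additive cost of $6\tau$. The left side never exceeds
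$2B$. With Equation~\ref{eq:local}, there is therefore a random $W\geq0$ such
that, on all of $\cK$,
\[
|\widehat F-F|\leq4\theta\,\Gamma+W\,,\qquad
\E W\leq2\theta\cR_m+\theta\omega+8\tau\leq8\,\cE\,.
\]
Hence, for every $w$,
\[
0\leq\widehat F(w)-\widehat F(\werm_k)\leq
(1+4\theta)\Gamma(w)-(1-4\theta)\Gamma(\werm_k)+2W\,.
\]
This proves the second claim. Taking $w$ to minimize $F$ gives
$\Gamma(\werm_k)\leq3W$, which proves the first.
\end{proof}

\noindent
{\bf One phase.}
Consider a phase that takes $\nu$ to $\nu'$. Let $\xib$ be the average noise
of its block, and define:
\[
\overline w:=\sum_j\lambda_jw_j\,,\qquad A:=\sum_j\lambda_jL(w_j)\geq L(\overline w)\,.
\]
In the next lemma, $\xib$ carries the variance. The old anchor enters only
through $U$, with a factor $\theta$.

\begin{lemma}\label{lem:phase}
There is a random $U\geq0$, with
$\E[U\mid\nu]\leq8\theta\chi(\nu)+4\theta\omega+29\tau$, such that for all
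$v\in\cK$:
\begin{equation}\label{eq:master}
A-L(v)+r_{\nu'}(v)+\xib\cdot(\overline w-v)\leq
\theta\big(7A+7L(v)+2r_{\nu'}(0)+r_{\nu'}(v)\big)+U\,.
\end{equation}
\end{lemma}

\begin{proof}
Condition on $\nu$, and write $\chi=\chi(\nu)$ and $h(w)=\E[g(w,z)]$. Let
$\zeta_0$ be the centered average of $g(a,z)-g^*(z)$ over the block. Let
$\zeta_j$ be the average of $g(w_j,z)-g(a,z)$ in round $j$, centered
conditionally on the past. These vectors have dual norm at most $4G$, and
\[
\widehat h_j=h(w_j)+\xib+\zeta_0+\zeta_j\,.
\]
Since $h(w_j)\cdot(w_j-v)=L(w_j)-L(v)+r_{w_j}(v)$, the left side of
Equation~\ref{eq:master} equals $\sum_j\lambda_j(h(w_j)+\xib)\cdot(w_j-v)$.
It is thus at most $3B$. By Equation~\ref{eq:cert}, it is also at most:
\begin{equation}\label{eq:errors}
\tau+\sum_j\lambda_j|\zeta_j\cdot w_j|+\sum_j\lambda_j|\zeta_j\cdot v|
+|\zeta_0\cdot\overline w|+|\zeta_0\cdot v|\,.
\end{equation}
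These terms are bounded by Lemma~\ref{lem:mgf}, with $Q$ obtained from
Equation~\ref{eq:four} and $r_\nu\leq2L+\chi$.

\emph{The query points.} Condition on the past before round $j$. As
$r_{w_j}(w_j)=0$, one may take $Q=r_{w_j}(0)+2L(w_j)+2\chi$. Except with
probability $3e^{-2\Lambda}$, it follows that
$|\zeta_j\cdot w_j|\leq\theta Q+4G\Lambda\|w_j\|/(\theta b)$. If this holds
for all $j$, then Equation~\ref{eq:absorb} gives:
\begin{equation}\label{eq:a}
\sum_j\lambda_j|\zeta_j\cdot w_j|\leq\theta\big(r_{\nu'}(0)+3A+2\chi+\omega\big)\,.
\end{equation}

\emph{The comparison point.} For $v\in\cN$, define:
\[
Q_j:=r_{w_j}(v)+r_{w_j}(0)+2L(v)+2\chi\,,\qquad
Y_j:=\frac{\theta b}{2G\|v\|}\big(|\zeta_j\cdot v|-\theta Q_j\big)_+\,.
\]
Conditioning round by round gives $\E\exp(\sum_jY_j)\leq3^T$. So, except with
probability $e^{d\Lambda}3^Te^{-2T}$, one has $\sum_jY_j\leq2T$ for every
$v\in\cN$. The weights are at most $16/T$, so $\sum_j\lambda_jY_j\leq32$,
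however they depend on the samples. This is the purpose of spreading them:
the union bound over the net is paid once per phase instead of once per
round. Hence:
\[
\sum_j\lambda_j|\zeta_j\cdot v|\leq\theta\sum_j\lambda_jQ_j+\frac{64G\|v\|}{\theta b}\,.
\]
Use $\Lambda\geq4$ and Equation~\ref{eq:absorb}, and then extend from $\cN$
to $\cK$ by Lipschitz continuity. For all $v\in\cK$,
\begin{equation}\label{eq:b}
\sum_j\lambda_j|\zeta_j\cdot v|\leq
\theta\big(r_{\nu'}(v)+r_{\nu'}(0)+3L(v)+2\chi+\omega\big)+9\tau\,.
\end{equation}

\emph{The block.} Here $Q=3L(v)+2\chi$. Except with probability
$3e^{d\Lambda-T}$, every $v\in\cN$ satisfies
$|\zeta_0\cdot v|\leq\theta Q+2G\|v\|T/(\theta M)$. As $M\geq Tb$, the same
two steps give, for all $v\in\cK$,
\begin{equation}\label{eq:c}
|\zeta_0\cdot v|\leq\theta\big(4L(v)+2\chi+\omega\big)+8\tau\,.
\end{equation}

The total failure probability is at most $(3T+4)e^{-2\Lambda}\leq\varepsilon$,
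since $T\leq n\leq1/\varepsilon$. Substitute Equations~\ref{eq:a}
and~\ref{eq:b} into Equation~\ref{eq:errors}, along with Equation~\ref{eq:c}
at both $v$ and $\overline w$. This proves Equation~\ref{eq:master} with
\[
U:=8\theta\chi+4\theta\omega+26\tau+3B\,\mathbf 1\{\text{failure}\}\,,
\]
whose conditional mean is bounded as claimed.
\end{proof}

\subsection{Analysis of the Anchor Chain}

\begin{lemma}\label{lem:crude}
(Crude bound) In every phase,
\[
A+r_{\nu'}(0)\leq3\,(\Psi(\xib)+U)\,,\qquad\chi(\nu')\leq2\,(\Psi(\xib)+U)\,.
\]
Consequently, for $0\leq k\leq J-1$,
\[
\E[\chi(\nu_k)]\leq2B(16\theta)^k+3\cR_m+\omega+86\tau\,.
\]
\end{lemma}

\begin{proof}
Write $\Psi=\Psi(\xib)$. By Equation~\ref{eq:absorb},
$|\xib\cdot(\overline w-v)|\leq\frac12(A+L(v))+\Psi$. Since $\theta\leq1/50$,
Equation~\ref{eq:master} implies:
\[
0.36\,A+0.98\,r_{\nu'}(v)\leq1.64\,L(v)+0.04\,r_{\nu'}(0)+\Psi+U\,.
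\]
Setting $v=0$ proves the first inequality. Substituting it back gives
$r_{\nu'}(v)\leq2L(v)+2(\Psi+U)$ for all $v$, which is the second. Taking
expectations,
\[
\E[\chi(\nu_k)]\leq16\theta\,\E[\chi(\nu_{k-1})]+2\cR_m+8\theta\omega+58\tau\,.
\]
Iterating, with $\chi(\nu_0)\leq2B$ and $16\theta\leq0.32$, proves the last
claim.
\end{proof}

\begin{lemma}\label{lem:refined}
(Refined bound) With $\Gamma$ defined by the last block,
$\E[\Gamma(\wh)]\leq86\,\cE$.
\end{lemma}

\begin{proof}
Apply Equation~\ref{eq:master} to the last phase, with $v$ a minimizer of
$F$. Its left side is at least $\Gamma(\wh)+r_{\nu'}(v)$, and $L(v)\leq\Psi(\xib)$
by Equation~\ref{eq:local}. By Lemma~\ref{lem:crude},
\[
\Gamma(\wh)\leq7\theta\,(A+r_{\nu'}(0))+7\theta\,\Psi(\xib)+U
\leq28\theta\,\Psi(\xib)+2U\,.
\]
Taking expectations and using Lemmas~\ref{lem:phase} and~\ref{lem:crude},
\begin{align*}
\E[\Gamma(\wh)]&\leq28\theta\cR_m+16\theta\,\E[\chi(\nu_{J-1})]+8\theta\omega+58\tau\\
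&\leq76\theta\cR_m+24\theta\omega+2B(16\theta)^J+86\tau\leq86\,\cE\,.\qedhere
\end{align*}
\end{proof}

\subsection{Completing the proofs of Theorem~\ref{thm:main} and
Corollary~\ref{cor:sharp}}\label{sec:complete}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:erm} and~\ref{lem:refined} give Equation~\ref{eq:emp}, as
$2\cdot86+16\leq200$.

For the risk, let $t>0$ and $u=w[t\,\xib]$. This point minimizes
$tF-(t-1)L$, so every $w\in\cK$ satisfies:
\[
(t-1)\,(L(w)-L(u))\leq t\,(F(w)-F(u))\leq t\,\Gamma(w)\,.
\]
Set $t=1\pm\delta$ and take expectations. Both $\wh$ and $\werm_N$ have
$\E[\Gamma]\leq86\,\cE$, which proves Equation~\ref{eq:risk}.
\end{proof}

For $t=3/2$, comparing $u$ with $0$ gives
$L(u)\leq\frac32|\xib\cdot u|\leq\frac34(L(u)+\Psi(\xib))$. Thus
$\cV_N(3/2)\leq3\cR_m$, as was used in Equation~\ref{eq:rate}.

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
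In parts (a) and (b), implicit constants depend only on $d,G,B,\mu,p$. The
growth condition gives $\omega(s)\leq\mu^{1-q}s^q$, and by definition
$\Psi(y)\leq\omega(2\|y\|_*)$. The noise is bounded and centered, and every
norm is within a factor $\sqrt d$ of a Euclidean one, so
$\E\|\xib_k\|_*^q=O(k^{-q/2})$. Hence $\cR_k=O(k^{-q/2})$. Choosing
$\theta=m^{-1/4}$ gives:
\[
\cE\leq n^{-q/2-1/4}(\log n)^{O(1)}\,.
\]

Let $F_n,\Gamma_n$ refer to the whole stream and $\Gamma$ to the last block.
Let $v$ minimize $F_n$, and set $y:=\xib_n-\xib_N$. Then:
\[
\Gamma_n(\wh)\leq\Gamma(\wh)+y\cdot(\wh-v)\,.
\]
Only $O(n/\log^2n)$ samples lie outside the last block, so
$(\E\|y\|_*^q)^{1/q}=O(n^{-1/2}/\log n)$. The growth condition,
Equation~\ref{eq:local} and Lemma~\ref{lem:refined} give
$\E\|\wh\|^p+\E\|v\|^p=O(n^{-q/2})$. By H\"older's inequality and $1+q/p=q$,
\[
\E[\Gamma_n(\wh)]=O(n^{-q/2}/\log n)\,.
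\]
Lemma~\ref{lem:erm} with $k=n$ now proves (a).

For (b), write $\widetilde w=\werm_n$ and
$\Gamma^+:=\Gamma_n(\wh)+\Gamma_n(\widetilde w)$, so that
$\E[\Gamma^+]=o(n^{-q/2})$. The midpoint inequality also holds for $F_n$.
Therefore:
\[
\mu\|\wh-\widetilde w\|^p\leq\Gamma^+\,,\qquad
|L(\wh)-L(\widetilde w)|\leq\Gamma^++\|\xib_n\|_*\|\wh-\widetilde w\|\,,
\]
and H\"older's inequality proves (b).

For (c), convexity and compactness give the growth condition with $p=2$. So
$\cE=o(1/n)$, $\|w[y]\|=O(\|y\|_*)$ and $L(w[y])=O(\|y\|_*^2)$. Comparing the
tilted risks of $w[y]$ and $-H^{-1}y$ shows that
$w[y]=-H^{-1}y+o(\|y\|_*)$ as $y\to0$. The fourth moments of $\sqrt N\,\xib_N$
are bounded, so $N\cV_N(t)\to t^2\sigma^2_{\mathrm{MLE}}$. Apply
Equation~\ref{eq:risk} with $N/n\to1$, and then let $\delta\to0$.
\end{proof}

\subsection{The proof of Theorem~\ref{thm:lower}}

The idea is that an accurate single-evaluation method would have to align its
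early queries with the ERM, whose location depends on later samples.

\begin{proof}
Let $z$ have density $\varphi(z)=\frac1{20}\cos^2(\pi z/40)$ on $[-20,20]$.
Its mean is zero and its variance exceeds $50$. For $k=0,1,2$, define
$\ell_k(w,z):=w^2/2+zw+f_k(w)$, where
\[
f_0=0\,,\qquad f_1'(w)=\frac{\cos(\sqrt n\,w)}{2\sqrt n}\,,\qquad
f_2'(w)=\frac{\sin(\sqrt n\,w)}{2\sqrt n}\,.
\]
These losses satisfy the stated bounds. In problem $k$, the method observes
$o_t=w_t+z_t+f_k'(w_t)$. Let $P_k$ be the joint law of its queries,
observations and output.

The derivative of $\sqrt\varphi$ has $L^2$ norm $\pi/40$. So the Hellinger
affinity between $\varphi$ and its translate by $s$ is at least
$1-\frac12(\pi s/40)^2$. Here $|s|\leq1/(2\sqrt n)$ at every step.
Integrating out the observations from last to first, the affinity between
$P_0$ and $P_k$ is at least $1-\frac12(\pi/80)^2$. Their total variation
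distance is therefore at most $\pi/80<0.04$.

Define the following functions of the transcript:
\[
S_k:=\sqrt n\,\Big(\wh+f_k'(\wh)+\frac1n\sum_{t=1}^n\big(o_t-w_t-f_k'(w_t)\big)\Big)\,.
\]
In problem $k$, one has $S_k=\sqrt n\,\Lh_n'(\wh)$. Let $\overline z$ be the
sample mean. With probability $1-o(1)$, $|\overline z|<1/2$ and the ERM is
interior. In that case, $\Lh_n''\leq3/2$ gives
$\Lh_n(\wh)-\min\Lh_n\geq S_k^2/(3n)$.

Suppose the claimed bound fails for all three problems. By Markov's
inequality, $P_k(|S_k|>0.01)\leq0.003+o(1)$. So, for large $n$, the event
$\max_k|S_k|\leq0.01$ has probability at least $0.9$ under $P_0$. Observe:
\[
2(S_1-S_0)+2\mathrm i\,(S_2-S_0)=e^{\mathrm i\sqrt n\,\wh}
-\frac1n\sum_te^{\mathrm i\sqrt n\,w_t}\,.
\]
Under $P_0$, one has $S_0=\sqrt n\,(\wh+\overline z)$. Multiply the last
display by $e^{\mathrm i\sqrt n\,\overline z}$ and take real parts. On the
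event above,
\[
X:=\frac1n\sum_t\cos\big(\sqrt n\,(w_t+\overline z)\big)\geq\cos(0.01)-0.08\geq0.9\,.
\]
As $X\geq-1$ always, this gives $\E X\geq0.71$ under $P_0$.

On the other hand, $z_t,\dots,z_n$ are independent of
$(w_t,z_1,\dots,z_{t-1})$. So, for $t\leq n/2$,
\[
\big|\E\,e^{\mathrm i\sqrt n\,(w_t+\overline z)}\big|\leq
\big|\E\,e^{\mathrm iz/\sqrt n}\big|^{n/2}\longrightarrow e^{-\mathrm{Var}(z)/4}<0.001\,.
\]
Thus $\E X\leq0.51$ for large $n$, which is a contradiction.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{Bertsekas} D.~P. Bertsekas. Stochastic optimization problems with
nondifferentiable cost functionals. \emph{J. Optim. Theory Appl.}, 12, 1973.

\bibitem{CLY} D.~Carmon, R.~Livni and A.~Yehudayoff. The sample complexity of
ERMs in stochastic convex optimization. In \emph{AISTATS}, 2024.

\bibitem{CDF} Q.~Chen, S.~Ding and C.~Fang. Accelerating single-pass SGD for
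generalized linear prediction. arXiv:2603.01951, 2026.

\bibitem{DDJ} D.~Davis, D.~Drusvyatskiy and L.~Jiang. Asymptotic normality and
optimality in nonsmooth stochastic approximation. \emph{Ann. Statist.}, 52, 2024.

\bibitem{DR} J.~C. Duchi and F.~Ruan. Asymptotic optimality in stochastic
optimization. \emph{Ann. Statist.}, 49, 2021.

\bibitem{Feldman} V.~Feldman. Generalization of ERM in stochastic convex
optimization: the dimension strikes back. In \emph{NIPS}, 2016.

\bibitem{FGKS} R.~Frostig, R.~Ge, S.~M. Kakade and A.~Sidford. Competing with
the empirical risk minimizer in a single pass. In \emph{COLT}, 2015.

\bibitem{Geyer} C.~J. Geyer. On the asymptotics of constrained M-estimation.
\emph{Ann. Statist.}, 22, 1994.

\bibitem{HP} N.~L. Hjort and D.~Pollard. Asymptotics for minimisers of convex
processes. Technical report, 1993. arXiv:1107.3806.

\bibitem{Jain} P.~Jain, S.~M. Kakade, R.~Kidambi, P.~Netrapalli, V.~K. Pillutla
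and A.~Sidford. A Markov chain theory approach to characterizing the minimax
optimality of stochastic gradient descent (for least squares).
arXiv:1710.09430, 2017.

\bibitem{JP} L.~Jiang and A.~Pananjady. Instance-optimal stochastic convex
optimization: can we improve upon sample-average and robust stochastic
approximation? arXiv:2603.25657, 2026.

\bibitem{JZ} R.~Johnson and T.~Zhang. Accelerating stochastic gradient descent
using predictive variance reduction. In \emph{NIPS}, 2013.

\bibitem{JN} A.~Juditsky and Y.~Nesterov. Deterministic and stochastic
primal-dual subgradient algorithms for uniformly convex minimization.
\emph{Stochastic Systems}, 4, 2014.

\bibitem{Knight} K.~Knight. Limiting distributions for $L_1$ regression
estimators under general conditions. \emph{Ann. Statist.}, 26, 1998.

\bibitem{KGE} W.~M. Koolen, P.~Gr\"unwald and T.~van Erven. Combining
adversarial guarantees and stochastic fast rates in online learning. In
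\emph{NIPS}, 2016.

\bibitem{Levin} A.~Yu. Levin. On an algorithm for the minimization of convex
functions. \emph{Soviet Math. Dokl.}, 6, 1965.

\bibitem{ROOT} C.~J. Li, W.~Mou, M.~J. Wainwright and M.~I. Jordan. ROOT-SGD:
sharp nonasymptotics and asymptotic efficiency in a single algorithm. In
\emph{COLT}, 2022.

\bibitem{LRS} T.~Liang, A.~Rakhlin and K.~Sridharan. Learning with square loss:
localization through offset Rademacher complexity. In \emph{COLT}, 2015.

\bibitem{LV06} L.~Lov\'asz and S.~Vempala. Fast algorithms for logconcave
functions: sampling, rounding, integration and optimization. In \emph{FOCS}, 2006.

\bibitem{LV07} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions
and sampling algorithms. \emph{Random Structures \& Algorithms}, 30, 2007.

\bibitem{NOR} A.~Nemirovski, S.~Onn and U.~G. Rothblum. Accuracy certificates
for computational problems with convex structure. \emph{Math. Oper. Res.}, 35, 2010.

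\bibitem{PJ} B.~T. Polyak and A.~B. Juditsky. Acceleration of stochastic
approximation by averaging. \emph{SIAM J. Control Optim.}, 30, 1992.

\bibitem{Ruppert} D.~Ruppert. Efficient estimations from a slowly convergent
Robbins--Monro process. Technical report, Cornell University, 1988.

\bibitem{ZCDL} Y.~Zhu, S.~Chatterjee, J.~C. Duchi and J.~Lafferty. Local minimax
complexity of stochastic convex optimization. In \emph{NIPS}, 2016.

\end{thebibliography}

\end{document}
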